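\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dis}{\mathrm{dis}}

\title{Tight Generalization Bounds for Unmodified Trained Models\\ from Correlations between Training Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to certify the true error of a trained model without changing it and without withholding labels from its training. Than and Phan proposed a partition-based bound for this task. Their inequality is false for models that depend on the training set. The best valid certificates add the disagreement between the model and a surrogate, and stay loose whenever independent training runs disagree.

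We prove a bound that holds for every learning algorithm and replaces this disagreement by the correlation between different runs, in which random disagreement cancels. It is computable from unlabeled inputs and $N$ repetitions of training. Suppose that the effect of the random seed is independent across $K$ unknown regions of equal mass. At confidence $1-\delta$, the seed then costs
$\sqrt{\ln(1/\delta)/K}+(KN\delta)^{-1/4}+1/(N\delta)$,
up to constants and a factor $\ln^{1/4}(1/\delta)$ in the middle term. The first term is the distributional complexity term of Than and Phan. We prove that all three terms are necessary. In particular, every black-box certificate based on a single full-data run is off by a constant on problems where ours is asymptotically exact.
\end{abstract}

\section{Introduction}

A generalization bound is most useful when it concerns the network that is actually deployed. The first non-vacuous bounds for neural networks concerned stochastic, compressed or quantized versions of it \citep{DR17,Zhou19,Lotfi24}.

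\citet{TP25} proposed to avoid all such changes. Their main theorem bounds the true error of any trained model by its training error plus terms determined by a partition of the data space. The leading term has order $\sqrt{\sum_ip_i^2\ln(1/\delta)}$, where $p_i$ is the mass of region $i$. Unfortunately, a model that memorizes its training set violates that theorem (Proposition~\ref{prop:false}). An improvement must therefore first restore validity.

A valid route goes back to \citet{Kaa05}: certify a surrogate, and add its disagreement with the deployed model, measured on unlabeled inputs. \citet{BZG26} and \citet{Gor26} developed this route into the strongest certificates we know for arbitrary unmodified networks. It has a built-in limit. Two networks trained with different seeds typically disagree about as often as they err \citep{NB20,Jiang22}. With a retrained network as the surrogate, the certificate is then about twice the true error, however many samples are available. This leads to our question.

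\medskip
\noindent\textbf{Can a certificate for an unmodified model be valid for every learning algorithm, and still be tight when training runs disagree?}
\medskip

The disagreement bound allows for the worst case, in which the deployed model loses every disagreement. However, the labels do not depend on the seed. If many runs lose most of their disagreements, they must all deviate from their surrogates in a common direction. Such a direction can be detected without labels. Our contributions make this precise.

\begin{itemize}
\item \textit{First}, we bound the true error of the trained model by correlations between distinct runs (Theorem~\ref{thm:main}). We assume only i.i.d.\ data, independent seeds and a bounded loss. The remainder is $O(1/(N\delta))$ for $N$ runs, whereas a direct argument gives $O(1/\sqrt{N\delta})$. A local version holds for any partition, even one fitted to the training set, with a remainder that is free of the number of regions.
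\item \textit{Second}, we give an exactly computable version (Theorem~\ref{thm:comp}). For classification, it needs only the error of one surrogate and some disagreement rates on unlabeled inputs.
\item \textit{Third}, we determine how tight the bound is when seed noise is local (Theorem~\ref{thm:tight}), and prove a lower bound for all black-box certificates (Theorem~\ref{thm:lower}). The two match in the number of runs and the number of regions.
\end{itemize}

Table~\ref{tab} compares the approaches. All our results are theoretical.

\textit{Organization:} Section~\ref{sec:bounds} states the bounds, Section~\ref{sec:tight} evaluates their tightness, and Section~\ref{sec:conc} discusses their limits. Appendices~\ref{app:main} and~\ref{app:support} contain the proofs, and Appendix~\ref{app:related} covers related work.

\begin{table}[t]
\centering\small
\caption{Certificates for unmodified models. ``Partition'' is the bound of \citet{TP25}. ``Disagreement'' covers \citet{Kaa05}, \citet{BZG26} and \citet{Gor26}.}
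\label{tab}
\begin{tabular}{lccc}
\toprule
 & Partition & Disagreement & This paper\\
\midrule
Uses unlabeled inputs & no & yes & yes\\
Uses repeated runs on the full sample & no & no & yes\\
Valid for every learning algorithm & no & yes & yes\\
Asymptotically exact under local seed noise & -- & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Error bounds}\label{sec:bounds}

We first show why the training loss cannot suffice. We then give a general bound, followed by its computable form.

\textit{Notations:} The dataset $S$ consists of $n$ i.i.d.\ points $z=(x,y)$ from a distribution $P$ on $\gZ$. The loss $\ell(h,z)$ is scaled to lie in $[0,1]$. Its expectation is $F(P,h)$, and its average over a dataset $D$ is $F(D,h)$. For a partition $\Gamma=\{\gZ_i\}$ into regions of positive mass, let $p_i=P(\gZ_i)$ and $a_i(h)=\E[\ell(h,z)\mid z\in\gZ_i]$. A learning algorithm $\gA$ maps a dataset and a seed to a model. We write $[N]=\{1,\dots,N\}$. All maps are measurable and all Hilbert spaces are real and separable.

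\subsection{The training loss does not suffice}

Fix a partition into $K$ regions and $\gamma\ge1$, and let $U=\gamma n+\gamma^2n^2\sum_ip_i^2$. Theorem~1 of \citet{TP25} concerns any model $h$, possibly depending on $S$. For $\delta_1\ge\exp(-U\ln\gamma/(4n-3))$, it asserts that with probability at least $1-\delta_1-\delta_2$,
\begin{equation}\label{eq:TP}
F(P,h)\le F(S,h)+\sqrt{\frac{U}{2n^2}\ln\frac1{\delta_1}}+g .
\end{equation}
By Cauchy--Schwarz, their term $g$ is at most $(1+\sqrt2)\sqrt\kappa+4\kappa$, where $\kappa=K\ln(2K/\delta_2)/n$.

\begin{proposition}\label{prop:false}
Take the ImageNet parameters of that paper: $n=1{,}281{,}167$, $K=200$, $\gamma=25^{1/100}$, $\delta_1=0.04$ and $\delta_2=0.01$. There are a distribution, a partition and a learning algorithm for which $F(P,h)=1$, while the right side of \eqref{eq:TP} is below $0.2$ for every sample.
\end{proposition}

The faulty step in their proof treats the training points in a region as i.i.d.\ after conditioning on the trained model. Better constants cannot repair it. When the inputs have no atoms and the labels are deterministic, any classifier can be altered to err everywhere outside the training inputs, without affecting its training losses. A valid certificate must therefore examine the model away from the sample.

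\subsection{General bound}

Let $D$ consist of the first $m$ points of $S$, where $1\le m\le n$. We train $N\ge2$ pairs of models,
\[
h_r=\gA(S,\omega_r),\qquad h'_r=\gA(S\setminus D,\omega'_r),\qquad r\in[N].
\]
The seed pairs $(\omega_r,\omega'_r)$ are i.i.d.\ and independent of $S$. The model to be certified is $h=h_1$, which is trained on all of $S$. Its surrogate is $h'=h'_1$.

A \emph{representation} of the loss is a pair of maps $\varphi,\psi$ into a Hilbert space $V$ such that, for all models $f,f'$ and all $z$,
\[
\ell(f,z)-\ell(f',z)=\ip{\varphi(f,z)-\varphi(f',z)}{\psi(z)},\quad
\|\psi(z)\|\le1,\quad \|\varphi(f,z)-\varphi(f',z)\|\le C .
\]
Every loss has the representation $\varphi=\ell$, $\psi=1$, $C=1$. Other choices will make the bound computable. Fix a representation and put
\[
\Delta_r(z)=\varphi(h_r,z)-\varphi(h'_r,z),\qquad G_{rs}=\E_{z\sim P}\ip{\Delta_r(z)}{\Delta_s(z)} .
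\]
For an integer $k\ge1$, define the \emph{run correlation}
\begin{equation}\label{eq:rho}
\rho_k=\frac1k\max\Big\{0,\ \max_{J\subseteq[N],\ 2\le|J|\le k}\ \frac1{|J|-1}\sum_{r,s\in J,\ r\ne s}G_{rs}\Big\},
\end{equation}
where the sum is over ordered pairs. For a region $\gZ_i$, define the local correlation and the local disagreement by
\begin{align*}
\eta_i&=\max\Big\{0,\ \max_{r\ne s}\E\big[\ip{\Delta_r(z)}{\Delta_s(z)}\,\big|\,z\in\gZ_i\big]\Big\},\\
d_i&=\E\Big[\sup_{y'}\big\{\ell(h,(x,y'))-\ell(h',(x,y'))\big\}\,\Big|\,z\in\gZ_i\Big].
\end{align*}

\begin{theorem}\label{thm:main}
Consider any distribution $P$, any learning algorithm and any $\delta_1,\delta_2\in(0,1)$. Each of the following bounds holds with probability at least $1-\delta_1-\delta_2$ over the sample and the seeds.

\textup{(a)} For $\gamma>1$ such that $k=\lfloor(1-1/\gamma)N\delta_2\rfloor\ge1$,
\begin{equation}\label{eq:global}
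F(P,h)\le F(D,h')+\sqrt{\frac{\ln(1/\delta_1)}{2m}}+\sqrt{\gamma\rho_k+\frac{2\gamma^2C^2}{k^2}} .
\end{equation}

\textup{(b)} For a finite partition $\Gamma$, which may depend on $S$ but not on the $N$ seed pairs,
\begin{equation}\label{eq:local}
F(P,h)\le F(D,h')+\sqrt{\frac{\ln(1/\delta_1)}{2m}}+\sum_ip_i\min\{\sqrt{\eta_i},\,d_i\}+\frac{(2+\sqrt2)\,C}{N\delta_2}.
\end{equation}
\end{theorem}

Several features of this result deserve comment.
\begin{itemize}
\item \textit{Memorization is charged:} The leading term is the training loss plus the observable gap $F(D,h')-F(S,h)$. This gap is absent from \eqref{eq:TP}. It equals one in Proposition~\ref{prop:false}.
\item \textit{Only distinct runs are compared:} The diagonal entries $G_{rr}$ measure disagreement, and they do not occur in $\rho_k$ or $\eta_i$. For $r\ne s$ we have $\E[G_{rs}\mid S]=\|\mu\|^2$, where
\[
\mu=\E[\Delta_1\mid S]
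\]
and the norm is that of $L^2(P;V)$. Thus $\mu$ is the shift in the \emph{seed-averaged} prediction caused by removing $D$. It can vanish even if individual runs are very unstable.
\item \textit{The certified model is a single run:} No averaging or noise is applied to $h$. It must, however, be designated before the runs are inspected.
\item \textit{Local guarantees:} The proof of (b) shows that $\sum_ip_i(a_i(h)-a_i(h')-\sqrt{\eta_i})_+$ is at most the last term of \eqref{eq:local}. So all local losses are controlled together, with no union bound over regions.
\end{itemize}

\begin{remark}[The role of the diagonal]
Let $t_r=F(P,h_r)-F(P,h'_r)$. Linear algebra gives $\sum_rt_r^2\le\lambda_{\max}(G)$, so exchangeability gives $t_1\le\sqrt{\lambda_{\max}(G)/(N\delta)}$ with probability at least $1-\delta$. Since $\lambda_{\max}(G)\ge G_{11}$, this has order at least $(N\delta)^{-1/2}$ when runs disagree. Theorem~\ref{thm:main} shows that the diagonal can be deleted at a cost of order $1/(N\delta)$. Exchangeability alone cannot give this, because $N$ orthonormal vectors can all have inner product $N^{-1/2}$ with one unit vector.
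\end{remark}

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
Given $S$, the $\Delta_r$ are i.i.d.\ vectors, and $t_r$ is the component of $\Delta_r$ in the fixed unknown direction $\psi$. Part (a) has three steps.

1. Take $k$ i.i.d.\ vectors with $t_r\ge\varepsilon$, and let $\pi$ be the probability that they look uncorrelated. Add one more vector. Call an index removable if the other $k$ vectors look uncorrelated. Conditional independence shows that the inner products among removable vectors have expected sum at least $k(k+1)\varepsilon^2\pi^2$.

2. Every proper subset of the removable set looks uncorrelated. Hence the same sum is small, unless the set is a single pair. This forces $\pi\le1/\gamma$ when $\varepsilon$ exceeds the bound.

3. We apply this to disjoint blocks of the runs with the largest $t_r$. The number of runs that violate the bound has a geometric tail and mean $O(k)$, so the designated run violates it with probability $O(k/N)$.

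Part (b) uses the extra vector to bound an expectation, which can be summed over regions.
\end{proof}

\subsection{Computable bound}

A representation is \emph{label-free} if $\varphi(f,(x,y))$ does not depend on $y$. Every bounded loss with finitely many labels has one: let $\varphi$ list the losses at all labels, and let $\psi$ be the basis vector $e_y$. For the 0-1 loss, we may take $\varphi=e_{f(x)}$, $\psi=-e_y$ and $C=\sqrt2$, whatever the number of classes. With $\dis(f,f')=\Pr_x(f(x)\ne f'(x))$, this gives
\begin{equation}\label{eq:dis}
G_{rs}=\dis(h_r,h'_s)+\dis(h'_r,h_s)-\dis(h_r,h_s)-\dis(h'_r,h'_s).
\end{equation}
For labels $\pm1$, the choice $\varphi=f(x)/2$, $\psi=-y$ has $C=1$ and gives half of \eqref{eq:dis}.

\begin{theorem}\label{thm:comp}
Use a label-free representation and a partition determined by the input. Draw $M$ unlabeled inputs independently of $S$ and the seeds. Compute $\rho_k,p_i,\eta_i,d_i$ under their empirical distribution, omitting empty regions. Add $\sqrt{2\ln(1/\delta_3)/M}$ to the right sides of \eqref{eq:global} and \eqref{eq:local}. Then each bound holds with probability at least $1-\delta_1-\delta_2-\delta_3$.
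\end{theorem}

Once the runs are trained, the local bound takes $O(N^2M)$ inner products. The maximum in \eqref{eq:rho} is combinatorial, but it can be replaced by either of the upper bounds
\[
\rho_k\le\max\{0,\max_{r\ne s}G_{rs}\},\qquad \rho_k\le2\lambda_{\max}(G^\circ)/k,
\]
where $G^\circ$ is $G$ with its diagonal set to zero.

\textbf{Comparison with disagreement bounds:} For the 0-1 loss, those bounds rest on the deterministic inequality $F(P,h)-F(P,h')\le\dis(h,h')=\sum_ip_id_i$. We may always take the smaller of this and our bound on the same difference, so the only statistical price is the share $\delta_2$ of the confidence. Our bound on the difference uses only that the pairs $(h_r,h'_r)$ are i.i.d.\ given $S$. It can therefore be combined with the compressed surrogates of \citet{BZG26}, or with sharper holdout inequalities.

\begin{remark}[Choosing the partition]
The partition may be built from $S$, from the unlabeled inputs and from independent pilot runs. The local inner products have mean $\E[\|\mu(z)\|^2\mid z\in\gZ_i]$. A good partition thus separates the inputs where the average prediction shifts from those where it does not.
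\end{remark}

\section{Evaluation of tightness}\label{sec:tight}

\subsection{Guarantees under local seed noise}

We say that \emph{seed noise is local} with masses $(q_j)$ if there is a finite partition with these masses such that, given $S$, the restrictions of $\Delta_1$ to its regions are independent. Dependence inside a region is arbitrary. This partition may depend on $S$ and need not be known. The condition is motivated by \citet{Jor24}, who found that trained networks make nearly independent errors on different test examples as the seed varies. We use it only to measure tightness.

\begin{theorem}\label{thm:tight}
Suppose that seed noise is local, and put $q=\max_jq_j$ and $u=\sum_jq_j^2$. Let $\delta\le1/2$, $N\delta\ge2$ and $L=\ln(1/\delta)$. Let $B$ be the right side of \eqref{eq:global} with $\gamma=2$ and $\delta_1=\delta_2=\delta$. With probability at least $1-3\delta$,
\[
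B-F(P,h)\le(1+\sqrt2)\|\mu\|+\sqrt{\frac{2L}{m}}
+cC\left(\sqrt{qL}+\Big(\frac{uL}{N\delta}\Big)^{1/4}+\frac1{N\delta}\right),
\]
where $c$ is an absolute constant.
\end{theorem}

For $K$ regions of equal mass, $q=u=1/K$. As $N$ grows, the bracket tends to $\sqrt{\ln(1/\delta)/K}$, the order of the complexity term in \eqref{eq:TP}. That term now appears in a certificate that remains valid if the independence fails.

For a concrete case, take binary labels, an input distribution without atoms, and a hard region of mass $2\beta$ split into $K$ equal parts. Suppose that every model is correct outside the hard region and guesses an independent fair sign on each part. As $K\to\infty$, the error and the disagreement both tend to $\beta$, and $G_{rs}\to0$ for $r\ne s$. Apart from sampling terms, the disagreement bound tends to $2\beta$. Bound~\eqref{eq:local} with one region tends to $\beta+(2+\sqrt2)/(N\delta_2)$. For $\beta=0.2$, $N=2000$ and $\delta_2=0.04$, these values are $0.4$ and $0.243$.

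\subsection{A matching lower bound}

Consider binary classification with the 0-1 loss and the representation with $C=1$. An \emph{$N$-run certificate} is any possibly randomized number $B$ computed from $S$, the exact input distribution, the functions $h_1,\dots,h_N$, and any number of runs on proper subsets of $S$. It is \emph{valid at level $\delta$} if $\Pr(F(P,h_1)>B)\le\delta$ for every distribution and every learning algorithm.

\begin{theorem}\label{thm:lower}
There are absolute constants $c',\delta_0>0$ with the following property. Let $n,N,K\ge1$, $\zeta>0$ and $e^{-K}\le\delta\le\delta_0$. There is a finite input space on which every $N$-run certificate $B$ valid at level $\delta$ satisfies
\[
B-F(P,h)\ge c'\left(\sqrt{\frac{\ln(1/\delta)}{K}}+\frac1{\big(K(1+N\delta)\big)^{1/4}}+\frac1{1+N\delta}\right)
\]
with probability at least $1/4$, for some distribution and algorithm that have $\|\mu\|\le\zeta$ and local seed noise with $K$ equal masses.
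\end{theorem}

The bracket in Theorem~\ref{thm:tight} is thus optimal for equal masses, up to the factor $L^{1/4}$ in its middle term. When $K$ and $m$ are large and $\|\mu\|$ is small, an excess of $\varepsilon$ takes $\Theta(1/(\varepsilon\delta))$ runs. The case $N=1$ includes the disagreement certificates, with any fixed method for building the surrogate. On this class of problems their worst-case excess is at least $c'/2$ for all $n$ and $K$, while ours tends to zero.

\section{Conclusion and Discussion}\label{sec:conc}

We replaced the partition bound of \citet{TP25} by one that is valid for every learning algorithm and still certifies the unmodified model. The new bound does not pay for random disagreement between runs, and its dependence on the number of runs is optimal.

The method is expensive. It needs unlabeled inputs and many runs, and Theorem~\ref{thm:lower} shows that no black-box method avoids the runs. We have not evaluated it on trained networks, and we do not restore the ImageNet certificates reported by Than and Phan. It offers no gain over disagreement for deterministic algorithms. We also leave open the best dependence on the shift $\mu$, and whether the factor $L^{1/4}$ is needed.

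\appendix

\section{Proofs for main results}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $x$ be uniform on $[0,1]$, let the label always be $1$, and use the 0-1 loss. Partition the inputs into $200$ equal intervals. Let $h$ predict $1$ on the training inputs and $-1$ elsewhere. Then $F(S,h)=0$ and $F(P,h)=1$. The value of $\delta_1$ is admissible, because $U\ln\gamma/(4n-3)\ge n\ln\gamma/800>51>\ln25$. The square root in \eqref{eq:TP} is below $0.093$, and $g<0.105$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The model $h'$ is independent of $D$. By Hoeffding's inequality, with probability at least $1-\delta_1$,
\begin{equation}\label{eq:hold}
F(P,h')\le F(D,h')+\sqrt{\ln(1/\delta_1)/(2m)} .
\end{equation}
It remains to bound $F(P,h)-F(P,h')$ with failure probability $\delta_2$. Condition on $S$ and $\Gamma$.

(a) In $L^2(P;V)$, the vectors $X_r=\Delta_r/C$ are i.i.d.\ with norm at most one. The fixed vector $v=\psi$ has norm at most one, and $C\ip{X_1}{v}=F(P,h)-F(P,h')$. Theorem~\ref{thm:vec} below gives
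\begin{equation}\label{eq:diffa}
F(P,h)-F(P,h')\le\sqrt{\gamma\rho_k+2\gamma^2C^2/k^2},
\end{equation}
except with probability at most $\gamma k/((\gamma-1)N)\le\delta_2$.

(b) Put $b_i=a_i(h)-a_i(h')$. Lemma~\ref{lem:mean}, applied in $L^2(P(\cdot\mid\gZ_i);V)$, gives $\E(b_i-\sqrt{\eta_i})_+\le(2+\sqrt2)C/N$. Average over $i$ with weights $p_i$ and use Markov's inequality. Except with probability at most $\delta_2$,
\begin{equation}\label{eq:diffb}
\sum_ip_i(b_i-\sqrt{\eta_i})_+\le\frac{(2+\sqrt2)C}{N\delta_2}.
\end{equation}
Since $b_i\le d_i$, we have $b_i\le\min\{\sqrt{\eta_i},d_i\}+(b_i-\sqrt{\eta_i})_+$. Finally, $\sum_ip_ib_i=F(P,h)-F(P,h')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Give each unlabeled input an unobserved label drawn from $P(\cdot\mid x)$. Let $\widehat P$ be the empirical distribution of the resulting $M$ points. Given $S$, $\widehat P$ and $\Gamma$, the runs are still i.i.d. The proofs of \eqref{eq:diffa} and \eqref{eq:diffb} therefore apply to $\widehat P$ and bound $F(\widehat P,h)-F(\widehat P,h')$. The resulting bounds do not involve the unobserved labels.

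The $M$ points are independent of $(h,h')$, and loss differences lie in $[-1,1]$. By Hoeffding's inequality, except with probability at most $\delta_3$,
\[
F(P,h)-F(P,h')\le F(\widehat P,h)-F(\widehat P,h')+\sqrt{2\ln(1/\delta_3)/M}.
\]
A union bound with \eqref{eq:hold} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Condition on $S$. The terms that involve $\Delta_r$ are homogeneous, so we compute with $C=1$. The letter $c$ denotes absolute constants that may change between lines. Put $\xi_r=\Delta_r-\mu$, and let a subscript $j$ denote restriction to region $j$. The vectors $\xi_{r,j}$ are centered and independent over all $(r,j)$, and $\|\Delta_{r,j}\|^2\le q_j$.

Fix $J$ of size $w\in[2,k]$ and $x>0$. Then
\[
\sum_{r\ne s\in J}G_{rs}=w(w-1)\|\mu\|^2+2(w-1)\sum_{r\in J}\sum_j\ip{\mu_j}{\xi_{r,j}}+\sum_jZ_j,
\]
where $Z_j=\|\sum_{r\in J}\xi_{r,j}\|^2-\sum_{r\in J}\|\xi_{r,j}\|^2$. Each term of the double sum lies in an interval of length $2\|\mu_j\|\sqrt{q_j}$. By Hoeffding's inequality, that sum is at most $\|\mu\|\sqrt{2wqx}$, except with probability $e^{-x}$.

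The norm $\|\sum_{r\in J}\xi_{r,j}\|$ has mean at most $\sqrt{wq_j}$, and one run changes it by at most $2\sqrt{q_j}$. By McDiarmid's inequality, it exceeds $(1+t)\sqrt{wq_j}$ with probability at most $e^{-t^2/2}$. Also $\sum_{r\in J}\|\xi_{r,j}\|^2\le4wq_j$. So the $Z_j$ are independent and centered, with sub-exponential norms $\nu_j\le cwq_j$. Bernstein's inequality \citep[Theorem~2.8.1]{Ver18} bounds such a sum by $c((x\sum_j\nu_j^2)^{1/2}+x\max_j\nu_j)$, except with probability $2e^{-x}$. Hence $\sum_jZ_j\le cw(\sqrt{ux}+qx)$ outside that event.

There are at most $(eN/k)^k$ sets $J$. Choose $x=k\ln(eN/k)+\ln(3/\delta)$. Since $k\ge N\delta/4$, we have $x\le ckL$. With probability at least $1-\delta$,
\[
\rho_k\le\big(\|\mu\|+\sqrt{2qx/k}\big)^2+c(\sqrt{ux}+qx)/k .
\]
On this event, the last term of \eqref{eq:global} is at most
\[
\sqrt2\,\|\mu\|+c\Big(\sqrt{qL}+\big(uL/(N\delta)\big)^{1/4}+1/(N\delta)\Big).
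\]

Next, $F(P,h')-F(P,h)=-\sum_j\ip{\Delta_{1,j}}{\psi_j}$ has mean at most $\|\mu\|$, and its terms are independent and lie in $[-q_j,q_j]$. It is therefore at most $\|\mu\|+\sqrt{2uL}$, except with probability $\delta$. Note that $u\le q$. Finally, without conditioning on $S$, we have $F(D,h')\le F(P,h')+\sqrt{L/(2m)}$, except with probability $\delta$. Adding the three estimates proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: a family of problems.} Inputs are uniform on $[K]\times[R]$, where $R$ is chosen in Step~6. A problem is specified by signs $b\in\{\pm1\}^{[K]\times[R]}$, a vector $v\in\{\pm1\}^K$ and a law $Q$ on $\{\pm1\}^K$. The label of $(j,l)$ is $-v_jb(j,l)$.

On a sample of size $n$, the algorithm draws $\sigma\sim Q$. It returns the observed labels on the training inputs and predicts $\sigma_jb(j,l)$ elsewhere. On a smaller sample, it draws a uniform $\sigma$ and predicts $\sigma_j$. All runs use independent seeds. Let $\sigma^1,\dots,\sigma^N$ be the draws of the full runs, and put $t=K^{-1}\sum_j\sigma^1_jv_j$. Then
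\begin{equation}\label{eq:err}
(1+t)/2-n/R\le F(P,h)\le(1+t)/2 .
\end{equation}

We put priors on problems, always with $b$ uniform and independent of $(v,Q)$. Given the training inputs and $(v,Q,\sigma^1,\dots,\sigma^N)$, the labels of the distinct training inputs and the values of $b$ elsewhere are independent fair signs. So $B$ is a function of $\sigma^1,\dots,\sigma^N$ and of independent randomness whose law does not depend on the prior.

For $\varepsilon\ge8n/R$, let $E_\varepsilon=\{B<1/2+\varepsilon/8\}$. Validity and \eqref{eq:err} imply that, under every prior,
\begin{equation}\label{eq:valid}
\Pr(E_\varepsilon,\ t\ge\varepsilon/2)\le\delta .
\end{equation}
Let $\Pr_0$ refer to the \emph{null} prior, in which $v$ is uniformly random and $Q$ is the uniform law. Every null problem has local seed noise on the $K$ regions $\{j\}\times[R]$. Its shift $\mu$ vanishes off the training inputs, so $\|\mu\|\le\sqrt{n/R}$. Call $\varepsilon$ \emph{forced} if $\Pr_0(E_\varepsilon)\le1/2$.

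\textbf{Step 2: the first term.} Under the null prior, $t$ is a mean of $K$ fair signs and is independent of $B$. By \citet{MS90}, there is an absolute $c_1\ge1$ such that $\Pr_0(t\ge x/(c_1\sqrt K))\ge e^{-c_1x^2}/c_1$ for $0<x\le\sqrt K$. Take $x^2=\ln(1/\delta)/(2c_1)$ and $\delta_0=\min\{1/12,1/(4c_1^2)\}$. This probability is then at least $\sqrt\delta/c_1\ge2\delta$. By \eqref{eq:valid}, the value $\varepsilon_1=2x/(c_1\sqrt K)$ is forced.

\textbf{Step 3: planted priors.} Let $Q=(1-12\delta)\,\mathrm{Unif}+12\delta\,Q'$, where $(v,Q')$ is random. Let $J$ be the set of runs drawn from $Q'$, and put $k_0=1+120N\delta$. By Markov's inequality, $\Pr(|J|\le k_0\mid1\in J)\ge0.9$. Suppose that the following hold given any value of $J$ with $1\in J$ and $|J|\le k_0$.
\begin{enumerate}
\item[(i)] The law of $(\sigma^r)_{r\in J}$ is within $0.1$ of uniform in total variation.
\item[(ii)] There is an event $H$, independent of $(\sigma^r)_{r\in[N]}$ and of the other randomness in $B$, with $\Pr(H)\ge1/2$ and $\Pr(t\ge\varepsilon/2\mid H)\ge0.9$.
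\end{enumerate}
If $\varepsilon$ were not forced, the left side of \eqref{eq:valid} would be at least
\[
12\delta\cdot0.9\cdot\tfrac12\cdot(0.5-0.1-0.1)>\delta .
\]
So (i) and (ii) imply that $\varepsilon$ is forced. In both constructions below, given $H$, the variable $t$ is a mean of $K$ independent signs and has expectation at least $\varepsilon$. Chebyshev's inequality then gives the last condition in (ii) whenever $K\varepsilon^2\ge40$.

\textbf{Step 4: the second term.} Let $\varepsilon_2=(20Kk_0)^{-1/4}$ and let $v$ be uniform. A draw $\sigma^r$ from $Q'$ first picks a fair sign $\tau_r$, and then independent coordinates with means $\varepsilon_2\tau_rv_j$. Take $H=\{\tau_1=1\}$. The symmetry $(v,\tau)\mapsto(-v,-\tau)$ shows that $H$ is independent of the draws.

The likelihood ratio of $(\sigma^r)_{r\in J}$ to the uniform law is $\E_{v,\tau}\prod_{r,j}(1+\varepsilon_2\tau_rv_j\sigma^r_j)$. With $(v',\tau')$ an independent copy, its second moment is
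\[
\E\prod_{r\in J}\prod_{j\le K}(1+\varepsilon_2^2\tau_r\tau'_rv_jv'_j)
\le\E e^{\varepsilon_2^2YY'}\le\E e^{\varepsilon_2^4KY^2/2}\le(1-\varepsilon_2^4K|J|)^{-1/2}<1.03 .
\]
Here $Y$ and $Y'$ are independent sums of $|J|$ and $K$ fair signs. The third inequality follows from $e^{\lambda Y^2/2}=\E_Ze^{\sqrt\lambda ZY}$ for a standard Gaussian $Z$. The total variation distance is thus at most $\sqrt{0.03}/2<0.1$. Hence $\varepsilon_2$ is forced if $K\varepsilon_2^2\ge40$.

\textbf{Step 5: the third term.} Let $\Lambda$ be the least odd integer with $\Lambda\ge5k_0^2$, so that $\Lambda\le7k_0^2$. Draw a list of $\Lambda$ independent uniform vectors in $\{\pm1\}^K$. Let $v$ be their coordinatewise majority, let $Q'$ pick a uniform position in the list, and let $H$ be the whole space.

The draws in $J$ are independent and uniform unless two of them pick the same position. This has probability at most $k_0^2/(2\Lambda)\le0.1$, which proves (i). The products $\sigma^1_jv_j$ are independent over $j$. By symmetry their mean is $\E|Y|/\Lambda$, where $Y$ is now a sum of $\Lambda$ fair signs. H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{\Lambda/3}$. So the mean is at least $\varepsilon_3=1/(5k_0)$, and $\varepsilon_3$ is forced if $K\varepsilon_3^2\ge40$.

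\textbf{Step 6: conclusion.} Choose $R$ with $n/R\le\min\{\zeta^2,\varepsilon_1/8,\varepsilon_2/8,\varepsilon_3/8\}$. Let $\varepsilon$ be the largest forced value among $\varepsilon_1,\varepsilon_2,\varepsilon_3$. Any value that is not forced is below $\sqrt{40/K}$, which is at most a constant times $\varepsilon_1$. Thus $\varepsilon$ is at least a constant times $\varepsilon_1+\varepsilon_2+\varepsilon_3$.

Under the null prior, the events $\{B\ge1/2+\varepsilon/8\}$ and $\{t\le0\}$ are independent, and each has probability at least $1/2$. By \eqref{eq:err}, $B-F(P,h)\ge\varepsilon/8$ with probability at least $1/4$. The same must hold for some fixed $(b,v)$.
\end{proof}

\section{Supporting theorems and lemmas}\label{app:support}

Throughout this appendix, $X_0,X_1,X_2,\dots$ are i.i.d.\ in the unit ball of a Hilbert space, $v$ is a fixed vector of norm at most one, and $t_r=\ip{X_r}{v}$.

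\subsection{Deleting the diagonal of a Gram matrix}

Fix $k\ge1$. For finite index sets $J$ and $I$, define
\[
W(J)=\sum_{r,s\in J,\ r\ne s}\ip{X_r}{X_s},\qquad
\Theta(I)=\max\Big\{0,\ \max_{J\subseteq I,\ 2\le|J|\le k}\frac{W(J)}{|J|-1}\Big\}.
\]
The quantity $\Theta(I)$ is symmetric in the vectors and nondecreasing in $I$.

\begin{lemma}\label{lem:block}
Suppose that $t_1\ge\varepsilon>0$ almost surely. For $\theta\ge0$, the probability $\pi=\Pr(\Theta([k])\le\theta)$ satisfies
\[
\varepsilon^2\pi^2\le\frac{\theta\pi}{k}+\frac2{k^2}.
\]
\end{lemma}

\begin{proof}
For $r\in[k+1]$, let $\chi_r$ be the indicator of $\Theta([k+1]\setminus\{r\})\le\theta$. Put $A=\{r:\chi_r=1\}$. Each $\chi_r$ has mean $\pi$.

Given $X_1,\dots,X_{k-1}$, the vectors $\chi_{k+1}X_k$ and $\chi_kX_{k+1}$ are the same function of $X_k$ and of $X_{k+1}$, respectively. They are therefore conditionally i.i.d. Denote their conditional mean by $\bar X$. By exchangeability,
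\begin{equation}\label{eq:low}
\frac{\E W(A)}{k(k+1)}=\E\big[\chi_k\chi_{k+1}\ip{X_k}{X_{k+1}}\big]
=\E\|\bar X\|^2\ge\big(\E\ip{\bar X}{v}\big)^2=\big(\E[\chi_{k+1}t_k]\big)^2\ge\varepsilon^2\pi^2 .
\end{equation}

If $|A|\le2$, then $W(A)\le2$. Suppose that $|A|\ge3$. For $r\in A$, the set $A\setminus\{r\}$ lies in $[k+1]\setminus\{r\}$ and has between $2$ and $k$ elements. Hence $W(A\setminus\{r\})\le\theta(|A|-2)$. Each pair in $A$ survives exactly $|A|-2$ of these deletions, so
\[
(|A|-2)\,W(A)=\sum_{r\in A}W(A\setminus\{r\})\le\theta|A|(|A|-2).
\]
In all cases, $W(A)\le2+\theta|A|$. Thus $\E W(A)\le2+\theta(k+1)\pi$, and \eqref{eq:low} gives the claim.
\end{proof}

\begin{theorem}\label{thm:vec}
For $\gamma>1$, put $T=\sqrt{\gamma\,\Theta([N])/k+2\gamma^2/k^2}$. Then
\[
\Pr(t_1>T)\le\frac{\gamma k}{(\gamma-1)N}.
\]
\end{theorem}

\begin{proof}
Let $N^*=\#\{r\in[N]:t_r>T\}$. Since $T$ is symmetric, $\Pr(t_1>T)=\E N^*/N$. Moreover, $\E N^*\le k\sum_{j\ge0}\Pr(N^*>jk)$. It suffices to show that $\Pr(N^*>jk)\le\gamma^{-j}$ whenever $j\ge1$ and $jk<N$.

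Order the indices by $t_r$, breaking ties with independent uniform variables. Condition on the set $I$ of the top $jk$ indices, and on the vectors and tie-breakers outside $I$. Put $\varepsilon=\max_{r\in[N]\setminus I}t_r$, which is now fixed. The vectors in $I$ are conditionally i.i.d., each having the original law conditioned to rank above all indices outside $I$. In particular, $t_r\ge\varepsilon$ for $r\in I$.

The event $N^*>jk$ is the event $\varepsilon>T$. It is impossible if $\varepsilon\le\sqrt2\gamma/k$. Otherwise put $\theta=(k/\gamma)(\varepsilon^2-2\gamma^2/k^2)>0$, so that $\varepsilon>T$ implies $\Theta([N])\le\theta$. Split $I$, in order of index, into $j$ blocks of size $k$. Then $\Theta\le\theta$ must hold on every block. These $j$ events are conditionally independent, with a common probability $\pi$. If $\pi>1/\gamma$, Lemma~\ref{lem:block} gives
\[
\varepsilon^2\le\frac{\theta}{k\pi}+\frac{2}{k^2\pi^2}<\frac{\gamma\theta}{k}+\frac{2\gamma^2}{k^2}=\varepsilon^2,
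\]
a contradiction. So the conditional probability of $N^*>jk$ is at most $\gamma^{-j}$.
\end{proof}

\subsection{A bound in expectation}

For a finite index set $I$, let $\eta(I)=\max\{0,\max_{r\ne s\in I}\ip{X_r}{X_s}\}$.

\begin{lemma}\label{lem:mean}
For $N\ge2$, we have $\E\big(t_1-\sqrt{\eta([N])}\big)_+\le(2+\sqrt2)/N$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be generated by $X_2,\dots,X_N$, and put $\tau=\sqrt{\eta(\{2,\dots,N\})}$. Call a vector $X$ \emph{tame} if $\ip{X}{X_s}\le\tau^2$ for $s=2,\dots,N$.

If $X_1$ is not tame, then deleting index $1$ strictly lowers $\eta([N])$. An index with this property belongs to every maximizing pair, so there are at most two such indices. By exchangeability, this case has probability at most $2/N$. It contributes at most $2/N$ to the expectation.

Let $f(X)$ be the indicator that $X$ is tame and $\ip Xv>\tau$. The remaining contribution is $\E[(t_1-\tau)f(X_1)]$. Define
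\begin{gather*}
\bar X=\E[f(X_1)X_1\mid\mathcal F],\qquad \alpha=\E[f(X_1)\mid\mathcal F],\\
\beta=\Pr\big(X_0\text{ and }X_1\text{ are tame},\ \ip{X_0}{X_1}>\tau^2\mid\mathcal F\big).
\end{gather*}
Conditional independence gives $\|\bar X\|^2=\E[f(X_0)f(X_1)\ip{X_0}{X_1}\mid\mathcal F]\le\tau^2\alpha^2+\beta$. Therefore
\[
\E[(t_1-\tau)f(X_1)\mid\mathcal F]=\ip{\bar X}{v}-\tau\alpha\le\sqrt\beta .
\]
On the event that defines $\beta$, the pair $\{0,1\}$ is the unique pair with the largest inner product among $N+1$ i.i.d.\ vectors. Hence $\E\beta\le2/(N(N+1))$, and Jensen's inequality gives $\E\sqrt\beta\le\sqrt2/N$.
\end{proof}

\section{Related work}\label{app:related}

\textbf{Partition-based bounds} originate in algorithmic robustness \citep{XM12,Kaw22,TPV25}. They contain a term for the variation of the loss inside regions. \citet{TP25} sought to replace that term by one involving only the masses $p_i$. We follow their formulation of the problem, their notation and their decomposition into local losses.

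\textbf{Disagreement bounds} are the closest valid results. The use of a retrained surrogate together with unlabeled inputs is due to \citet{Kaa05}. \citet{BZG26} treat general losses and several kinds of surrogate, and \citet{Gor26} combine cross-fitting with nearest-neighbor decoders. Our contribution is the step from the surrogate to the deployed model, where those works use a triangle inequality.

\textbf{Seed randomness} was studied by \citet{Jiang22}, who derive the equality of expected disagreement and error from a calibration assumption. \citet{Jor24} relates the small variance of the true error across seeds to weak correlations between errors. That observation motivates our approach. Theorem~\ref{thm:main} assumes neither property.

\textbf{Stability and disintegrated PAC-Bayes bounds} also apply to individual models. Stability bounds need a stability constant known in advance \citep{EEP05,NN26}. Disintegrated bounds need a divergence between the law of the model and a prior \citep{Via24}. \citet{Gas24} prove limits on bounds computed from the sample and the learned model. Theorem~\ref{thm:lower} quantifies such a limit in terms of the number of runs.

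\textbf{Techniques.} Deleting diagonal terms is standard in two-sample testing \citep{CQ10,Gre12}, and \eqref{eq:dis} is a two-sample kernel of that kind. The square-root saving is related to collision testing \citep{GR00}. Passing from the number of violating runs to a designated run is the exchangeability argument of conformal prediction \citep{VGS05}. Step~4 of the lower bound is the second-moment method for spiked models \citep[see][]{Per18}. We are not aware of earlier versions of Theorem~\ref{thm:vec} or Lemma~\ref{lem:mean}.

\end{document}
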